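# The Negative Part of the Geodesic Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a symmetric space of non-compact type, the Gaussian kernel $\exp(-\lambda d^2)$ is known to be a difference $k_+-k_-$ of positive definite kernels. We ask how small $k_-$ can be made as $\lambda\to\infty$. We show that its least possible size is $\exp(-(\pi^2/\kappa+o(1))\lambda)$, where $-\kappa$ is the minimum sectional curvature. The same rate holds for the least ridge that makes all Gram matrices positive semidefinite. We then determine the exponential rate of this ridge on every complete Riemannian manifold, up to a factor depending only on the dimension. In particular, on a closed manifold it is exponentially small if and only if the metric is real analytic. Among Cartan–Hadamard manifolds with a given infimum of curvature, symmetric spaces have the best possible rate.

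## 1. Introduction

Kernel methods turn a measure of similarity between data points into a space of functions in which to learn. For data on a Riemannian manifold $M$ with distance $d$, an obvious candidate is the Gaussian kernel
$$k_\lambda(x,y)=\exp(-\lambda d(x,y)^2),\qquad \lambda>0 .$$
It has a reproducing kernel Hilbert space (RKHS) only when it is positive definite (PD).

This is rarely the case. Among complete manifolds, only Euclidean space makes $k_\lambda$ PD for all $\lambda$ (Feragen et al., 2015; Jayasumana et al., 2015). It is PD for no $\lambda$ on the circle (Da Costa, Mostajeran and Ortega, 2023), on non-simply-connected closed manifolds (Li, 2023), or on compact symmetric spaces and most non-compact ones (Da Costa et al., 2025). The kernel is nevertheless used in applications, and its Gram matrices are often found to be PD when $\lambda$ is large (Feragen and Hauberg, 2016).

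Da Costa et al. (2023) offered a justification for this use. They proved that on non-compact symmetric spaces $k_\lambda$ has a PD decomposition $k_\lambda=k_+-k_-$, and hence a reproducing kernel Krein space in which one can learn (Ong et al., 2004). Their theorem gives no estimate of $k_-$. We ask how far it can be improved towards positive definiteness, that is, how small $k_-$ can be. The answer does three things.

1. *It fixes the limit of the decomposition theorem.* The optimal negative part on a non-compact symmetric space has size $\exp(-(\pi^2/\kappa+o(1))\lambda)$, whatever the rank and dimension. An invariant decomposition attains this rate, and no decomposition does better.
2. *It gives the cost of using RKHS algorithms with this kernel.* The same rate governs the least ridge that makes the regularized Gram matrix positive semidefinite on every data set.
3. *It identifies the geometries on which the Gaussian is nearly PD.* This ridge is exponentially small exactly when the injectivity radius is positive and the metric is uniformly real analytic. Smoothness and Gaussian decay, which give the existence of a decomposition, do not suffice.

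The closest earlier results are in Da Costa et al. (2025). They show that the spherical transform of the Gaussian on $\mathbb H^3$ has the sign of $\sin(\xi/2\lambda)$, and the rate on that one space can be read from their formula. They also prove on $\mathbb H^2$, and state in general, that the transform is nonnegative on any fixed bounded set of frequencies once $\lambda$ is large. We obtain positivity on a ball of frequencies whose radius grows linearly in $\lambda$, with the optimal constant.

**Paper organization and contributions.** Section 2 introduces two measures of negativity. Section 3 derives lower bounds for them by testing the kernel along geodesics. In Section 4 we find the exact rate on non-compact symmetric spaces (Theorem 9). In Section 5 we treat arbitrary complete manifolds (Theorem 13) and prove that symmetric spaces are extremal (Theorem 15). The estimates behind the upper bounds are proved in Appendices A and B.

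## 2. Kernels and Negative Parts

Throughout, $M$ is a connected complete $C^\infty$ Riemannian manifold without boundary, of dimension $n\ge2$ and injectivity radius $\operatorname{inj}(M)$. For compactly supported complex measures on $M$, we write $\|\mu\|$ for the total variation and
$$Q_\lambda(\mu,\mu')=\iint k_\lambda(x,y)\,d\mu(x)\,d\overline{\mu'}(y),\qquad Q_\lambda(\mu)=Q_\lambda(\mu,\mu).$$

**Definition 1.** The *negative mass* and the *defect* of $k_\lambda$ are
$$\nu_\lambda=\inf\Big\{\sup_x k_-(x,x):\ k_\lambda=k_+-k_-,\ k_\pm\text{ PD}\Big\},\qquad \eta_\lambda=\sup_{\|\mu\|\le1}\big(-Q_\lambda(\mu)\big).$$
The kernels $k_\pm$ need not be continuous or invariant, and $\inf\emptyset=\infty$.

Since $k_\lambda$ is continuous, finitely supported measures suffice in the definition of $\eta_\lambda$. Since also $|k_-(x,y)|\le\sup_z k_-(z,z)$, we have
$$\eta_\lambda\le\nu_\lambda .$$
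A lower bound on the defect therefore applies to every PD decomposition.

**Example 2.** Kernel ridge regression on $N$ points with Gram matrix $K$ inverts $K+NcI$. The defect is the least $c\geq 0$ for which this matrix is positive semidefinite for all $N$ and all data, repetitions allowed. Indeed, $\alpha^*K\alpha\ge-\eta_\lambda\|\alpha\|_1^2\ge-N\eta_\lambda\|\alpha\|_2^2$. Conversely, a finitely supported measure of norm one is a limit of measures $N^{-1}\sum_iu_i\delta_{x_i}$ with $|u_i|=1$.

**Definition 3.** The *positivity radius* $R(M)\in[0,\infty]$ is given by
$$R(M)^2=\liminf_{\lambda\to\infty}\ -\frac{\log\eta_\lambda}{\lambda}.$$
It scales like a length when the metric is rescaled.

**Problem 4.** How does the geometry of $M$ determine $R(M)$?

Our lower bounds rest on an approximate Cauchy–Schwarz inequality.

**Lemma 5.** *If $\|\mu\|,\|\mu'\|\le1$, then $|Q_\lambda(\mu,\mu')|^2\le(Q_\lambda(\mu)+2\eta_\lambda)(Q_\lambda(\mu')+2\eta_\lambda)$.*

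**Proof.** The Hermitian form $(z,z')\mapsto Q_\lambda(z\mu+z'\mu')+2\eta_\lambda(|z|^2+|z'|^2)$ on $\mathbb C^2$ is nonnegative, so its determinant is nonnegative. ∎

## 3. Geodesics and Lower Bounds

Along a minimizing geodesic, $k_\lambda$ is the Gaussian kernel of the line. Hence $Q_\lambda(\mu)$ is very small when $\mu$ oscillates along such a geodesic. By Lemma 5, any larger interaction between two such measures forces a defect.

### 3.1 Cut points

**Proposition 6.** *If $\operatorname{inj}(M)<\infty$, then $\eta_\lambda\ge\exp(-(\operatorname{inj}(M)^2+o(1))\lambda)$. In particular, $R(M)\le\operatorname{inj}(M)$ for every $M$.*

**Proof.** The points joined to $x$ by at least two minimizing geodesics are dense in the cut locus of $x$ (Bishop, 1977). So we can choose $x,y$, at a distance $D$ as close to $\operatorname{inj}(M)$ as we wish, joined by distinct unit-speed minimizing geodesics $\gamma_1,\gamma_2$. Put $u=\gamma_1'(0)$ and $v=-\gamma_2'(D)$. By the first variation formula, as $h\downarrow0$,
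$$d(\exp_x(hsu),\exp_y(htv))=D+h\,m(s,t)+o(h),$$
$$m(s,t)=\min_\gamma\big(-s\langle\gamma'(0),u\rangle+t\langle\gamma'(D),v\rangle\big),$$
where $\gamma$ ranges over the compact set of minimizing geodesics from $x$ to $y$.

The function $m(s,0)$ is a linear function minus a positive multiple of $|s|$. For $s=0$ and $t>0$, the only minimizer is $\gamma_2$. By compactness, for fixed $s$,
$$m(s,t)=-t-s\langle\gamma_2'(0),u\rangle+o(1)\qquad(t\to+\infty).$$

Fix $N\ge2$. Choose finitely supported real measures $\sigma,\sigma'$ on $\mathbb R$, of norm one, that annihilate all polynomials of degree less than $N$. We require that $\int|s|\,d\sigma\ne0$, and that $\sigma'$ is supported in $[0,\infty)$ with an atom at $0$. If $\sigma'$ is dilated by a factor tending to infinity, then
$$\iint m\,d\sigma\,d\sigma'\to\sigma'(\{0\})\int m(s,0)\,d\sigma\ne0 .$$
We may therefore assume that $\iint m\,d\sigma\,d\sigma'\neq0$.

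Let $h=e^{-\delta\lambda}$ with $\delta>0$. Let $\mu,\mu'$ be the images of $\sigma,\sigma'$ under $s\mapsto\exp_x(hsu)$ and $t\mapsto\exp_y(htv)$. Expanding the exponentials gives
$$Q_\lambda(\mu),\,Q_\lambda(\mu')=O((\lambda h^2)^N),\qquad |Q_\lambda(\mu,\mu')|\ge c\lambda h\,e^{-\lambda D^2}.$$
If $2N\delta>D^2+\delta$, Lemma 5 yields $\eta_\lambda\ge e^{-(D^2+\delta)\lambda}$ for large $\lambda$. ∎

**Example 7.** On a flat torus, the periodization of the Euclidean Gaussian is PD and differs from $k_\lambda$ by $O(e^{-\lambda\operatorname{inj}(M)^2})$. So $R(M)=\operatorname{inj}(M)$.

### 3.2 Jacobi fields

To detect curvature we use two infinitesimally close geodesics. Let $\gamma:[-\ell,\ell]\to M$ be a unit-speed geodesic with $2\ell<\operatorname{inj}(M)$. Its normal Jacobi fields form a space $\mathcal J$ of dimension $2(n-1)$, with symplectic form
$$\omega(Z,W)=\langle Z,W'\rangle-\langle Z',W\rangle .$$
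The fields vanishing at $t$ form a Lagrangian subspace $\Lambda_t$. There are no conjugate points on $\gamma$, so $\mathcal J=\Lambda_s\oplus\Lambda_t$ for $s\ne t$. Let $\Pi(s,t)$ be the projection onto $\Lambda_t$ along $\Lambda_s$. For fixed $Z,W\in\mathcal J$, set
$$B(s,t)=(t-s)\,\omega(\Pi(s,t)Z,W).$$

Let $\gamma_u,\tilde\gamma_v$ be variations of $\gamma$ through unit-speed geodesics, with variation fields $Z$ and $W$. At $u=v=0$ the first derivatives of $d(\gamma_u(s),\tilde\gamma_v(t))^2$ in $u$ and $v$ vanish. The mixed derivative is $2(t-s)\langle X'(t),W(t)\rangle$, where $X$ is the Jacobi field with $X(s)=Z(s)$ and $X(t)=0$. Since $X=\Pi(s,t)Z$, this equals $-2B(s,t)$. Thus $B$ is smooth across the diagonal, and
$$\partial_u\partial_v\,k_\lambda(\gamma_u(s),\tilde\gamma_v(t))\big|_{u=v=0}=2\lambda B(s,t)e^{-\lambda(s-t)^2}.\tag{1}$$

Fix $0<L<\ell$, $\varepsilon>0$, and a smooth $\chi:\mathbb R\to[0,1]$ supported in $(-\ell,\ell)$ and equal to $1$ on $[-L,L]$. Put
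$$a=1+\tfrac\varepsilon2,\qquad q(s,t)=(s-t)^2+\varepsilon(s^2+t^2)=a(s-t)^2+\tfrac\varepsilon2(s+t)^2,$$
$$F_\lambda(\xi,\xi')=\iint\chi(s)\chi(t)B(s,t)\,e^{-\lambda q(s,t)-i\xi s-i\xi't}\,ds\,dt .$$

**Lemma 8.** *For each $\delta>0$ and all large $\lambda$, uniformly in $\xi,\xi'\in\mathbb R$,*
$$|F_\lambda(\xi,\xi')|\le e^{\delta\lambda}m_\lambda(\xi)m_\lambda(\xi'),\qquad m_\lambda(\xi)=e^{-\xi^2/(8a\lambda)}+e^{-\varepsilon L^2\lambda}+\eta_\lambda^{1/2}.$$

**Proof.** Let $d\mu_\xi=\chi(s)e^{-\varepsilon\lambda s^2-i\xi s}ds$, which has norm at most one for large $\lambda$. The expression
$$|\mu|_\lambda=\Big(\iint e^{-\lambda(s-t)^2}d\mu(s)\,d\bar\mu(t)\Big)^{1/2}$$
is a seminorm dominated by total variation. Removing $\chi$ and evaluating the Gaussian integral gives, for large $\lambda$,
$$|\mu_\xi|_\lambda\le e^{-\xi^2/(8a\lambda)}+e^{-\varepsilon L^2\lambda}.$$
Consider
$$\Phi(u,v)=\iint k_\lambda(\gamma_u(s),\tilde\gamma_v(t))\,d\mu_\xi(s)\,d\mu_{\xi'}(t).$$
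Each $\gamma_u$ and $\tilde\gamma_v$ is minimizing, so Lemma 5 gives $|\Phi(u,v)|\le2m_\lambda(\xi)m_\lambda(\xi')$. The derivatives of $\Phi$ of order $N$ are $O(\lambda^N)$ near $(0,0)$, uniformly in $\xi,\xi'$.

Choose $c_0,\dots,c_{N-1}$ with $\sum_ic_iP(i)=P'(0)$ for all polynomials $P$ of degree less than $N$. By (1) and Taylor's theorem,
$$2\lambda F_\lambda(\xi,\xi')=h^{-2}\sum_{i,j}c_ic_j\Phi(ih,jh)+O(\lambda^Nh^{N-2}).$$
Take $h=e^{-\delta\lambda/3}$, and take $N$ so large that the error is eventually below $e^{-2\varepsilon L^2\lambda}\le m_\lambda(\xi)m_\lambda(\xi')$. ∎

## 4. Negative Parts of Gaussian Kernels: Symmetric Case

In this section $M=G/H$ is a symmetric space of non-compact type, with $G$ connected semisimple with finite center and $H$ compact. We write $o=eH$, and $-\kappa<0$ for the minimum sectional curvature.

**Theorem 9.** *We have*
$$\lim_{\lambda\to\infty}\frac{\log\eta_\lambda}{\lambda}=\lim_{\lambda\to\infty}\frac{\log\nu_\lambda}{\lambda}=-\frac{\pi^2}{\kappa}.$$
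*This rate is attained by a decomposition into continuous $G$-invariant PD kernels.*

We use the following facts from Helgason (2000, Chapter IV). Write $\mathfrak g=\mathfrak h+\mathfrak p$ with $\mathfrak p=T_oM$, and let $\mathfrak a\subset\mathfrak p$ be maximal Abelian. Let $A:M\to\mathfrak a$ be the Iwasawa projection, whose differential at $o$ is the orthogonal projection onto $\mathfrak a$. Let $\rho$ be the half-sum of the positive roots $\alpha$, counted with their multiplicities $m_\alpha$. For $\xi\in\mathfrak a$, the spherical function
$$\varphi_\xi(x)=\int_He^{\langle i\xi+\rho,A(hx)\rangle}dh\tag{2}$$
is PD, and satisfies $|\varphi_\xi|\le\varphi_\xi(o)=1$ and $\Delta_M\varphi_\xi=-(|\xi|^2+|\rho|^2)\varphi_\xi$.

The function $f_\lambda=k_\lambda(o,\cdot)$ has the real-valued spherical transform $\hat f_\lambda(\xi)=\int_Mf_\lambda\overline{\varphi_\xi}$. The Plancherel measure $\beta$ on $\mathfrak a$ has a density of polynomial growth, and $f_\lambda=\int\hat f_\lambda(\xi)\varphi_\xi\,d\beta(\xi)$ whenever $\hat f_\lambda\in L^1(\beta)$.

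The following estimate is proved in Appendix A.

**Proposition 10.** *Let $0<r<\pi/\sqrt\kappa$. For all large $\lambda$:*

1. *$\hat f_\lambda(\xi)>0$ if $|\xi|\le2r(\lambda-1)$;*
2. *$|\hat f_\lambda(\xi)|\le Ce^{-r^2\lambda}$ if $|\xi|\ge2r(\lambda-1)$;*
3. *$|\hat f_\lambda(\xi)|\le C_N\lambda^{2N}|\xi|^{-2N}$ for every $N$.*

**Proof of Theorem 9.** *Upper bound.* Inverting the positive and negative parts of $\hat f_\lambda$ separately gives a continuous invariant PD decomposition with
$$k_-(x,x)=\int\max(-\hat f_\lambda,0)\,d\beta .$$
Use parts 1 and 2 of Proposition 10 on $|\xi|\le e^{\delta\lambda}$, and part 3 with $N$ large elsewhere. The integral is then $O(e^{-(r^2-C\delta)\lambda})$, with $C$ depending only on $M$. Let $\delta\downarrow0$ and $r\uparrow\pi/\sqrt\kappa$.

*Lower bound.* Rescale so that $\kappa=1$. The curvature tensor is parallel, so some geodesic $\gamma$ carries a parallel unit normal field $E$ for which $Z=e^{t}E$ and $W=e^{-t}E$ are Jacobi fields. For these,
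$$B(s,t)=b(t-s),\qquad b(\sigma)=\frac{\sigma e^{-\sigma}}{\sinh\sigma}.$$
Fix $\varepsilon>0$ and $\theta\in(\pi,2\pi)$. Since $\operatorname{inj}(M)=\infty$, we may take $\varepsilon L^2>a\theta^2$. Put $\xi=2a\theta\lambda$. Removing the cutoffs gives
$$F_\lambda(\xi,-\xi)=\sqrt{\frac{\pi}{2\varepsilon\lambda}}\int_{\mathbb R}b(\sigma)e^{-a\lambda\sigma^2+i\xi\sigma}d\sigma+O(e^{-\varepsilon L^2\lambda}).$$
Move the contour to $\operatorname{Im}\sigma=\theta$, where the integral is $O(e^{-a\theta^2\lambda})$. The only pole crossed is the simple pole at $i\pi$. Its residue gives
$$|F_\lambda(\xi,-\xi)|\ge c\lambda^{-1/2}e^{-a\theta^2\lambda}e^{a(\theta-\pi)^2\lambda}.$$
By Lemma 8, the left side is at most $Ce^{\delta\lambda}(e^{-a\theta^2\lambda}+\eta_\lambda)$. Taking $\delta<a(\theta-\pi)^2$, we obtain $\eta_\lambda\ge e^{-a\theta^2\lambda}$ for all large $\lambda$. Let $\varepsilon\downarrow0$ and $\theta\downarrow\pi$, and recall that $\eta_\lambda\le\nu_\lambda$. ∎

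**Example 11.** On $\mathbb H^n$ with curvature $-1$, we get $\nu_\lambda=e^{-(\pi^2+o(1))\lambda}$ for every $n\ge2$.

Theorem 9 also holds on $M\times\mathbb R^m$: multiply $k_\pm$ by the Euclidean Gaussian for the upper bound, and restrict to $M$ for the lower bound. This covers real positive definite matrices of any fixed size at least two, with distance $\|\log(X^{-1/2}YX^{-1/2})\|_F$. There $\kappa=1/2$, so $\nu_\lambda=e^{-(2\pi^2+o(1))\lambda}$.

## 5. Negative Parts of Gaussian Kernels: General Case

In Theorem 9 the obstruction came from a complex singularity of $B$. We now show that, on any manifold, a small defect forces $B$ to continue holomorphically.

**Definition 12.** The *analytic radius* $\varrho(M)$ is the supremum of the numbers $r\le\operatorname{inj}(M)$ with the following property. In normal coordinates at every point, the metric tensor $g$ extends holomorphically to $\{z\in\mathbb C^n:|z|<r\}$ and satisfies $\|g(z)-I\|\le1/2$ there in operator norm. We set $\varrho(M)=0$ if there is no such $r>0$.

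**Theorem 13.** *There is $c_n>0$ such that every complete $n$-dimensional Riemannian manifold satisfies*
$$c_n\,\varrho(M)\le R(M)\le480\,\varrho(M).$$

**Corollary 14.**

1. *If $M$ is closed, then $\eta_\lambda=O(e^{-c\lambda})$ for some $c>0$ if and only if the metric is real analytic in some compatible analytic atlas.*
2. *Every homogeneous Riemannian manifold has $R(M)>0$.*
3. *$R(M)=\infty$ only for Euclidean space.*

**Proof.** If $\varrho(M)>0$, the small normal charts form an analytic atlas, because isometries between analytic metrics are analytic. Conversely, an analytic metric has $\varrho(M)>0$ when $M$ is closed or homogeneous, and homogeneous metrics are analytic. If $\varrho(M)=\infty$, normal coordinates are global and Liouville's theorem gives $g=I$. ∎

Without a cut locus we also obtain a bound with the optimal constant.

**Theorem 15.** *Suppose that $\operatorname{inj}(M)=\infty$, as on a Cartan–Hadamard manifold. If some tangent plane has sectional curvature $-\kappa<0$, then $R(M)\le\pi/\sqrt\kappa$.*

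By Theorem 9, equality holds on symmetric spaces of non-compact type when $-\kappa$ is the minimum curvature. The first inequality of Theorem 13 is proved in Appendix B. We prove the remaining statements here.

### 5.1 Holomorphic continuation

Fix $0<R<R(M)$, so that $R<\operatorname{inj}(M)$ by Proposition 6. In the setting of Section 3.2, choose
$$\varepsilon=\frac{R^2}{2L^2},\qquad r_0=\frac{R}{2\sqrt a}.$$
Writing $z=x+iy$ and $w=x'+iy'$, define for $r>0$
$$U_r=\Big\{(z,w)\in\mathbb C^2:\ \sqrt{q(x,x')+(y+y')^2}+\sqrt{2a}\max(|y|,|y'|)<\sqrt{2a}\,r\Big\}.$$
The set $U=U_{r_0}$ is open and convex. It is invariant under conjugation and under exchange of $z$ and $w$, and its real points lie in $[-L,L]^2$.

The next argument reads analyticity from a Fourier transform with a Gaussian window, as in Sjöstrand (1982).

**Lemma 16.** *$B$ extends holomorphically from $U\cap\mathbb R^2$ to $U$.*

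**Proof.** Write $(\xi,\xi')=4a\lambda(p,p')$. Since $\varepsilon L^2=R^2/2=2ar_0^2$ and $\eta_\lambda\le e^{-R^2\lambda}$ for large $\lambda$, Lemma 8 gives
$$|F_\lambda(\xi,\xi')|\le9\exp\Big(\delta\lambda-2a\lambda\big[\min(p^2,r_0^2)+\min(p'^2,r_0^2)\big]\Big).\tag{3}$$
Fix $r<r_0$. Let $\Theta$ be smooth, supported in $[-r_0,r_0]^2$ and equal to $1$ on $[-r,r]^2$. Put
$$\Theta_\lambda(\xi,\xi')=\Theta(p,p'),\qquad e_\lambda=\exp(\lambda q(z,w)+i\xi z+i\xi'w),$$
and define the entire functions
$$B_\lambda(z,w)=(2\pi)^{-2}\iint\Theta_\lambda\,e_\lambda\,F_\lambda\,d\xi\,d\xi'.$$

Let $q(\partial)=q(\partial_\xi,\partial_{\xi'})$. Then $\partial_\lambda F_\lambda=q(\partial)F_\lambda$ and $\partial_\lambda e_\lambda=-q(\partial)e_\lambda$. Integrating by parts,
$$\partial_\lambda B_\lambda=(2\pi)^{-2}\iint\Big[(\partial_\lambda\Theta_\lambda)e_\lambda+q(\partial)(\Theta_\lambda e_\lambda)-\Theta_\lambda q(\partial)e_\lambda\Big]F_\lambda\,d\xi\,d\xi'.$$
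For $(z,w)\in U$, the bracket is $O(|e_\lambda|)$. It is supported where $r\le\max(|p|,|p'|)\le r_0$. On this set, (3) and completing the squares give
$$|e_\lambda F_\lambda|\le9\exp\Big(\lambda\big[\delta+q(x,x')+(y+y')^2-2a(p+y)^2-2a(p'+y')^2\big]\Big).$$
For $(z,w)\in U_r$ we also have $(p+y)^2+(p'+y')^2\ge(r-\max(|y|,|y'|))^2$ on this set. Taking $\delta$ small, we see that $\partial_\lambda B_\lambda$ is exponentially small on each compact subset of $U_r$. Hence $B_\lambda$ converges on $U_r$ to a holomorphic function.

It remains to identify the limit. At a real point of $U_r$ we have $q<2ar^2$, and Fourier inversion gives
$$|B-B_\lambda|\le e^{\lambda q}\iint|1-\Theta_\lambda|\,|F_\lambda|\,d\xi\,d\xi'.$$
By (3), the region $|(\xi,\xi')|\le e^{\delta\lambda}$ contributes $O(e^{\lambda(q-2ar^2+3\delta)})$. Elsewhere we use $|F_\lambda|\le C_N\lambda^N|(\xi,\xi')|^{-N}$, which follows by integration by parts. Taking $\delta$ small and then $N$ large shows that $B_\lambda\to B$. Finally, let $r\uparrow r_0$. ∎

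Fix a parallel orthonormal frame normal to $\gamma$. Let $C(t),S(t)$ be the matrix Jacobi fields with $C(0)=S'(0)=I$ and $C'(0)=S(0)=0$. Identify $Cv+Sv'\in\mathcal J$ with $(v,v')$. For $t\ne0$, the subspace $\Lambda_t$ is the graph of the symmetric matrix $\Gamma(t)=-S(t)^{-1}C(t)$. Constancy of the Wronskian and the Jacobi equation give
$$\Gamma'=(S^\top S)^{-1},\qquad\Gamma(t)=-t^{-1}I+\tfrac t3\mathcal R+O(t^2),\tag{4}$$
where $\mathcal R$ is the Jacobi operator at $\gamma(0)$. Let
$$\Omega=\{\zeta:(\bar\zeta,\zeta)\in U\}=\{x+iy:\sqrt\varepsilon\,|x|+\sqrt a\,|y|<R/2\}.$$

**Lemma 17.** *$\Gamma$ extends meromorphically to $\Omega$, with its only pole at $0$. The matrix $\operatorname{Im}\Gamma(\zeta)$ is strictly positive definite when $\operatorname{Im}\zeta>0$.*

**Proof.** Lemma 16 applies to all $Z,W$, so $(w-z)\Pi(z,w)$ extends holomorphically to $U$. Since $U$ is convex, the following identities extend from real arguments, wherever their terms are defined:
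$$\Pi(z,w)\Pi(z',w)=\Pi(z',w),\qquad\Pi(z,w)+\Pi(w,z)=I,$$
$$\operatorname{tr}\Pi=n-1,\qquad\omega(\Pi\,\cdot,\Pi\,\cdot)=0.$$
Thus, for $\zeta\in\Omega$, the range of $\Pi(z,\zeta)$ is a complex Lagrangian subspace $\Lambda_\zeta$ that does not depend on $z$. It depends holomorphically on $\zeta$, and $\Lambda_{\bar\zeta}=\overline{\Lambda_\zeta}$.

For non-real $\zeta$, the second identity at $(\bar\zeta,\zeta)$ shows that $\Lambda_\zeta$ and $\overline{\Lambda_\zeta}$ span $\mathcal J\otimes\mathbb C$. So the Hermitian form $i\omega(X,\bar X)$ is nondegenerate on $\Lambda_\zeta$. Its signature is therefore constant on the upper half of $\Omega$.

On the graph of $\Gamma$ this form is $2v^*(\operatorname{Im}\Gamma)v$. Since $\Gamma'>0$ on the real axis, it is positive definite just above any real $t\neq0$. Hence it is positive definite on $\Lambda_\zeta$ throughout the upper half of $\Omega$. It vanishes on vectors $(0,v')$, so each such $\Lambda_\zeta$ is a graph. The lower half follows by conjugation. ∎

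### 5.2 Curvature and analyticity

Matrix functions like $\Gamma$ were used by Lempert and Szőke (1991) to describe Grauert tubes. They showed that a tube of radius $r$ forces sectional curvature at least $-\pi^2/(4r^2)$. Once Lemma 17 is available, the next proof is a version of theirs.

**Proof of Theorem 15.** Let $0<R<R(M)$. As $L\to\infty$, the convex sets $\Omega$ fill the strip $|\operatorname{Im}\zeta|<R/2$, and the extensions of $\Gamma$ agree on their overlaps.

Choose $\gamma$ and a real unit vector $e$ with $e^\top\mathcal Re=-\kappa$. Then $h=e^\top\Gamma e$ maps the strip $0<\operatorname{Im}\zeta<R/2$ into the upper half-plane. The Schwarz–Pick lemma gives
$$\frac{|h'(iy)|}{\operatorname{Im}h(iy)}\le\frac{2\pi/R}{\sin(2\pi y/R)}.$$
By (4), the left side is $y^{-1}(1+\frac{2\kappa}3y^2+O(y^3))$. The right side is $y^{-1}(1+\frac{2\pi^2}{3R^2}y^2+O(y^4))$. Letting $y\downarrow0$ gives $\kappa\le\pi^2/R^2$. ∎

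**Proof of the second inequality in Theorem 13.** Let $0<R<R(M)$, and rescale so that $R=4$. Take $L=2$. Then $\varepsilon=a=2$, and $\Omega$ contains the unit disc. By (4),
$$P(\zeta)=\Gamma(\zeta)+(\zeta+\zeta^{-1})I$$
is holomorphic in the disc, is real on the real axis, and vanishes at $0$.

Fix a real unit vector $e$. Since $\zeta+\zeta^{-1}$ is real on the unit circle, the minimum principle gives $\operatorname{Im}e^\top Pe\ge0$ on the upper half-disc. By the representation of such *typically real* functions (Duren, 1983, Section 2.8), there is a finite positive measure $\sigma$ with
$$e^\top P(\zeta)e=\int_{-1}^1\frac{\zeta}{1-2x\zeta+\zeta^2}\,d\sigma(x).$$

For $0<t<1$, the matrix $\Gamma(t)-\Gamma(-t)$ is invertible, because $\Lambda_t\cap\Lambda_{-t}=0$. It is negative definite for small $t$, and hence for all such $t$. Therefore
$$\frac{2t\|\sigma\|}{1+t^2}\le e^\top\big(P(t)-P(-t)\big)e\le2(t+t^{-1}).$$
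Letting $t\uparrow1$ gives $\|\sigma\|\le4$, so $|e^\top Pe|\le8$ on $|\zeta|\le1/2$. Since $P$ is symmetric, $\|P\|\le16$ there, and $\|P'\|\le64$ on $|\zeta|\le1/4$. Consequently
$$\|\zeta^2\Gamma'(\zeta)-I\|\le65|\zeta|^2<\tfrac12\qquad(|\zeta|\le\tfrac1{12}).$$

In normal coordinates at $\gamma(0)$, with $\theta=\gamma'(0)$, the metric $g(t\theta)$ is the identity on $\mathbb R\theta$. On $\theta^\perp$ it equals $t^{-2}S^\top S=(t^2\Gamma')^{-1}$. So for every unit vector $\theta$, the function $t\mapsto g(t\theta)$ extends holomorphically to $|t|\le1/12$, with norm at most $2$.

Let $g_j$ be the homogeneous part of degree $j$ in the Taylor series of $g$. Then $\|g_j(x)\|\le2(12|x|)^j$ for real $x$, and $g=\sum_jg_j$ on the real ball $|x|<1/12$. The identity
$$g_j(x+iy)=\frac{2^j}{2\pi}\int_0^{2\pi}g_j(x\cos\tau+y\sin\tau)e^{ij\tau}d\tau$$
gives $\|g_j(z)\|\le2(24|z|)^j$ for complex $z$. Hence $g$ extends to $|z|<1/120$, with $\|g-I\|\le2\sum_{j\ge1}5^{-j}=1/2$. Thus $\varrho(M)\ge1/120=R/480$. ∎

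**Example 18.** Perturb the metric of $\mathbb H^n$ inside a ball so that its curvature is no longer constant. The perturbation may be arbitrarily small in $C^\infty$. The new metric has constant curvature on an open set but not everywhere, so it is not analytic. Its positivity radius therefore drops from $\pi$ to $0$. No family of PD decompositions of its Gaussian kernels has an exponentially small negative part.

## 6. Conclusion

The PD decomposition of the Gaussian kernel on a non-compact symmetric space can be chosen with a negative part of size $\exp(-(\pi^2/\kappa+o(1))\lambda)$, and this rate cannot be improved. On an arbitrary complete manifold, the exponential rate of the defect is comparable to the square of the analytic radius.

Two limits of the general results should be noted. First, $R(M)$ is defined by a lower limit, so the lower bounds on $\eta_\lambda$ and $\nu_\lambda$ in Theorems 13 and 15 hold along a sequence $\lambda\to\infty$. Those in Proposition 6 and Theorem 9 hold for all large $\lambda$. Second, our general upper bound concerns $\eta_\lambda$ and does not assert that a PD decomposition exists. We also do not determine the exact value of $R(M)$ for a general analytic metric.

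## Appendix A.

In this appendix we prove Proposition 10. We transfer $\varphi_\xi$ to the Euclidean space $\mathfrak p\cong\mathbb R^n$, where it solves a Schrödinger equation with a bounded analytic potential. Fix $r<r'<\pi/\sqrt\kappa$.

**Step I: the potential.** The volume density of $\exp_o$ is the $H$-invariant function on $\mathfrak p$ given on $\mathfrak a$ by
$$J=\prod_{\alpha>0}\Big(\frac{\sinh\alpha}{\alpha}\Big)^{m_\alpha}.$$
The radial parts of $\Delta_M$ and of the Euclidean Laplacian $\Delta$ on $\mathfrak p$ are $\Delta_{\mathfrak a}+\sum m_\alpha\coth\alpha\,\partial_\alpha$ and $\Delta_{\mathfrak a}+\sum m_\alpha\alpha^{-1}\partial_\alpha$ (Helgason, 2000, Chapter II). So $\Delta_M=\Delta+\nabla\log J\cdot\nabla$ on $H$-invariant functions. It follows that $\psi=J^{1/2}\,(\varphi_\xi\circ\exp_o)$ satisfies
$$\Delta\psi=(V-|\xi|^2)\psi,\qquad V=\tfrac12\Delta\log J+\tfrac14\nabla\log J\cdot\nabla\log J-|\rho|^2.\tag{5}$$

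Let $u(z)=\log(\sinh z/z)$. This function is holomorphic on $|\operatorname{Im}z|<\pi$ and Lipschitz on every smaller strip, and $\log J(X)=\frac12\operatorname{tr}u(\operatorname{ad}X)$.

For $X\in\mathfrak p$, the operator $\operatorname{ad}X$ is self-adjoint on $\mathfrak g_{\mathbb C}$ for the Cartan inner product. Its norm is at most $\sqrt\kappa|X|$, since for $X\in\mathfrak a$ the numbers $-\alpha(X)^2$ are eigenvalues of the Jacobi operator. Hence the eigenvalues of $\operatorname{ad}(X+iY)$ have imaginary parts at most $\sqrt\kappa|Y|$ in modulus. So $\log J$ extends holomorphically to the tube $|Y|<\pi/\sqrt\kappa$.

If a self-adjoint $N\times N$ matrix is perturbed by $E$, the new eigenvalues stay within $\|E\|$ of the old spectrum. By continuity along $sE$, $0\le s\le 1$, they can be matched with the old ones to within $2N\|E\|$. Therefore $\log J(X+Z)-\log J(X)$ is bounded uniformly in real $X$, when $Z$ is bounded and $|\operatorname{Im}Z|\le r''<\pi/\sqrt\kappa$.

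By Cauchy's estimates, every derivative of $\log J$ of positive order is bounded on each such tube. In particular, on a neighborhood of $|Y|\le r'$, the potential $V$ is bounded and holomorphic, and $|J^{1/2}(X+iY)|\le Ce^{C|X|}$. Also $|\psi(X)|\le Ce^{C|X|}$ for real $X$, uniformly in $\xi$.

Part 3 of the proposition now follows from
$$|\xi|^{2N}\hat f_\lambda(\xi)=\int_{\mathfrak p}\psi\,(V-\Delta)^N\big(J^{1/2}e^{-\lambda|X|^2}\big)\,dX .$$

**Step II: a heat equation.** Write
$$\lambda=1+\frac1{4t},\qquad Y=2t\xi,\qquad b(X)=J(X)^{1/2}e^{-X\cdot X}.$$
For $t\le s\le1$, define the Appell transform
$$W_s(X)=(4\pi s)^{-n/2}e^{(|Y|^2-|X|^2)/(4s)}\,\psi(tX/s).$$
Differentiating and using (5), we find
$$\partial_sW_s=\Delta W_s-V_sW_s,\qquad V_s(X)=(t/s)^2V(tX/s).$$
The definitions give
$$\hat f_\lambda(\xi)=(4\pi t)^{n/2}e^{-|Y|^2/(4t)}\int_{\mathfrak p}b\,W_t\,dX.\tag{6}$$
Put $E=\exp(\max(|Y|^2-r^2,0)/(4t))$. Then
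$$\|W_s\|_1\le Ce^{|Y|^2/(4s)}\le CEe^{r^2/(4s)}.\tag{7}$$

For $j\in\mathbb Z^n$, let $P_j$ be the Fourier projection onto the cube $j+[0,1)^n$. For $t\le s\le s'\le1$, Duhamel's formula reads
$$P_jW_s=e^{-(s'-s)\Delta}P_jW_{s'}+\int_s^{s'}e^{-(\sigma-s)\Delta}P_j(V_\sigma W_\sigma)\,d\sigma.\tag{8}$$
Translation by $iy$ multiplies a Fourier transform by $e^{-y\cdot\zeta}$. Choosing $|y|=r'$ in a suitable direction, as in Combes and Thomas (1973), Step I gives
$$\|P_jV_\sigma P_l\|_{L^2\to L^2}\le C(t/\sigma)^2e^{-r'|j-l|},\qquad\|P_jb\|_2\le Ce^{-r'|j|}.\tag{9}$$

**Step III: a weighted estimate.** Define
$$w_s(j)=\begin{cases}r|j|-s|j|^2,&|j|\le r/(2s),\\ r^2/(4s),&|j|\ge r/(2s),\end{cases}\qquad\mathcal N=\sup_{t\le s\le1}\ \sup_j\ e^{-w_s(j)}\|P_jW_s\|_2 .$$
The weight is $r$-Lipschitz in $j$, and $0\le w_s(j)\le r|j|$. Since $\|P_jW_s\|_2\le C\|W_s\|_1$, the number $\mathcal N$ is finite. By (7), the terms with $|j|\ge r/(2s)$ are at most $CE$.

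For $|j|<r/(2s)$, apply (8) with $s'=\min(1,r/(2|j|))$. In either case of the minimum, (7) gives $\|P_jW_{s'}\|_2\le CEe^{w_{s'}(j)}$. For $s\le\sigma\le s'$ we have $\sigma|j|\le r/2$, and hence
$$\|e^{-(\sigma-s)\Delta}P_j\|\le Ce^{(\sigma-s)|j|^2}=Ce^{w_s(j)-w_\sigma(j)}.$$
By (9), the Lipschitz bound and $r'>r$, we have for all $j$ and $\sigma$
$$\|P_j(V_\sigma W_\sigma)\|_2\le C(t/\sigma)^2e^{w_\sigma(j)}\mathcal N.\tag{10}$$
Since $\int_t^1(t/\sigma)^2d\sigma\le t$, it follows that $\mathcal N\le CE+Ct\mathcal N$. For small $t$ we conclude that $\mathcal N\le CE$, and so
$$\|P_jW_t\|_2\le CEe^{r|j|}.\tag{11}$$
By (9) and (11), $|\int bW_t|\le CE$. For $|Y|\ge r$, equation (6) now gives part 2.

**Step IV: positivity.** Let $t\to0$ and $Y\to Y_0$ with $|Y|\le r$, so that $E=1$. By (2),
$$\psi(tX)\to\int_He^{i\langle hY_0,X\rangle/2}dh.$$
By dominated convergence, in $L^2$,
$$W_1(X)\to(4\pi)^{-n/2}\int_He^{-(X-ihY_0)\cdot(X-ihY_0)/4}dh.$$
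The Fourier transform of this limit is $e^{-|\zeta|^2}\int_He^{\langle hY_0,\zeta\rangle}dh$.

For fixed $j$, apply (8) with $s=t$ and $s'=1$. By (10), the integral term is $O(t)$. Hence the Fourier transform of $W_t$ tends to $\int_He^{\langle hY_0,\zeta\rangle}dh$ in $L^2$ on each cube. The bounds (9) and (11) allow us to sum over the cubes. Parseval's identity then gives
$$\int_{\mathfrak p}b\,W_t\,dX\to b(iY_0)=e^{|Y_0|^2}\prod_{\alpha>0}\Big(\frac{\sin\alpha(Y_0)}{\alpha(Y_0)}\Big)^{m_\alpha/2}>0,$$
because $|\alpha(Y_0)|\le\sqrt\kappa\,r<\pi$. The ball $|Y|\le r$ is compact and $\hat f_\lambda$ is real, so (6) gives part 1. ∎

## Appendix B.

In this appendix we prove the first inequality of Theorem 13. By scaling, it suffices to assume that $\varrho(M)>1$ and to show that $\eta_\lambda\le Ce^{-c\lambda}$ for large $\lambda$. All constants, and the sizes of all neighborhoods, will depend only on $n$.

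By Cauchy's estimates the curvature is bounded. Volume comparison then gives
$$\sup_x\int_Me^{-d(x,o)^2}do\le C.\tag{12}$$
In normal coordinates at any point, $D(x,y)=d(x,y)^2$ extends to a bounded holomorphic function near $0\in\mathbb C^{2n}$. This follows from the holomorphic dependence of geodesics on their initial data and the inverse function theorem. The quadratic part of $D$ is $(x-y)\cdot(x-y)$.

We call a $\lambda$-dependent function $b$ an *amplitude* if it is holomorphic on a fixed neighborhood of $0$, satisfies $|b|\le C$ there, and has $b(0)\ge c>0$. By Cauchy's estimates, a quotient of amplitudes is an amplitude on a smaller fixed neighborhood. We need the following standard form of Laplace's method (compare Sjöstrand, 1982).

**Lemma 19.** *Let $S(p,\tau)$ and $j(p)$ be bounded and holomorphic near $0\in\mathbb C^m\times\mathbb C^l$. Suppose that for real $p$ we have $j(p)\ge c$ and $c|p|^2\le S(p,0)\le C|p|^2$. Let $p(\tau)$ be the critical point of $S(\cdot,\tau)$ near $0$, and $v(\tau)$ its critical value. Then, for small fixed $r$,*
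$$\lambda^{m/2}e^{\lambda v(\tau)}\int_{[-r,r]^m}e^{-\lambda S(p,\tau)}j(p)\,dp$$
*is an amplitude in $\tau$.*

**Proof.** The lower bound at $\tau=0$ follows from $S(p,0)\le C|p|^2$. For the upper bound, translate the cube by $p(\tau)=O(|\tau|)$. On the surface swept out by its boundary, $\operatorname{Re}(S-v)\ge cr^2-C|\tau|$. By Stokes' theorem, the resulting error is exponentially small when $\tau$ is small. On the translated cube, Taylor's theorem gives $\operatorname{Re}(S(p(\tau)+u,\tau)-v(\tau))\ge c|u|^2/2$ for real $u$. Integrating proves the bound. ∎

The second half of the next proof adapts the stabilization argument of Quillen (1968) and Catlin and D'Angelo (1996).

**Lemma 20.** *Let $b(x,y)$ be an amplitude that is Hermitian for real $x,y$. On a real ball of fixed radius, $be^{-\lambda D}$ differs from a PD kernel by $O(e^{-c\lambda})$.*

**Proof.** Set
$$\phi(x,y)=D(x,0)+D(0,y)-D(x,y)-x\cdot y .$$
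This function is symmetric and has real Taylor coefficients. It vanishes when $x=0$ or $y=0$, and its quadratic part is $x\cdot y$. Integrating over a small cube of $p\in\mathbb C^n$, we obtain a PD kernel of real $x,y$:
$$P(x,y)=\int e^{\lambda\phi(x,\bar p)}\,e^{\lambda\phi(p,y)}\,e^{-\lambda\phi(p,\bar p)}\,dp .$$

Apply Lemma 19 in the $2n$ real variables $\operatorname{Re}p,\operatorname{Im}p$, with $S=\phi(p,\bar p)-\phi(x,\bar p)-\phi(p,y)$. After complexification, $p$ and $\bar p$ are independent variables. The critical point is $(p,\bar p)=(x,y)$, and the critical value is $-\phi(x,y)$. Thus $\lambda^nP=Ae^{\lambda\phi}$ for a Hermitian amplitude $A$. It follows that
$$P_1=Ae^{-\lambda D-\lambda x\cdot y}=\lambda^ne^{-\lambda D(x,0)}e^{-\lambda D(0,y)}P$$
is PD, and $|P_1|\le Ce^{\lambda/4}$ on a small real ball.

We have $be^{-\lambda D}=P_1\cdot he^{\lambda x\cdot y}$, where $h=b/A$ is a Hermitian amplitude. Products of PD kernels are PD, so it suffices to approximate $he^{\lambda x\cdot y}$ by a PD kernel to within $O(e^{-\lambda})$.

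Write $h=\sum h_{\alpha\alpha'}x^\alpha y^{\alpha'}$, so that $|h_{\alpha\alpha'}|\le C^{1+|\alpha|+|\alpha'|}$. With $e_\alpha(x)=\lambda^{|\alpha|/2}x^\alpha/\sqrt{\alpha!}$, we have $e^{\lambda x\cdot y}=\sum_\alpha e_\alpha(x)e_\alpha(y)$. Let $N=\lfloor\varepsilon\lambda\rfloor$. Let $T$ be the part of the Taylor series of $he^{\lambda x\cdot y}$ of degree at most $N$ in $x$ and at most $N$ in $y$.

In the basis $(e_\alpha)_{|\alpha|\le N}$, let $X_i$ be the matrix of multiplication by $x_i$ followed by truncation. It is a weighted shift of norm at most $\sqrt{N/\lambda}\le\sqrt\varepsilon$. The coefficient matrix of $T$ is the Hermitian matrix
$$\sum_{\alpha,\alpha'}h_{\alpha\alpha'}X^\alpha(X^{\alpha'})^\top=h(0)I+O(\sqrt\varepsilon).$$
So $T$ is PD for a small fixed $\varepsilon$.

Finally, $|he^{\lambda x\cdot y}|\le Ce^\lambda$ on a fixed polydisc, and every omitted monomial has total degree greater than $N$. Shrink the polydisc by a factor $\theta<1/2$. By Cauchy's estimates the omitted terms then sum to at most $Ce^\lambda(2\theta)^N$, which is $O(e^{-\lambda})$ for a small fixed $\theta$. ∎

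**Proof of the first inequality in Theorem 13.** For $o\in M$, put
$$w_o(x)=e^{-\lambda d(x,o)^2},\qquad\mathcal I(x,y)=\int_Mw_o(x)w_o(y)\,do .$$
Then
$$k_\lambda(x,y)=\int_Mw_o(x)w_o(y)\,\frac{k_\lambda(x,y)}{\mathcal I(x,y)}\,do.\tag{13}$$
Integrating only over the ball of radius $1/\lambda$ about a midpoint of $x$ and $y$ gives $\mathcal I\ge c\lambda^{-n}e^{-\lambda d^2/2-2d}$, where $d=d(x,y)$. Hence $k_\lambda/\mathcal I\le C\lambda^n$ everywhere.

Fix $o$ and use normal coordinates there. Apply Lemma 19 with $S=D(x,p)+D(y,p)$ and $j=\sqrt{\det g}$. The critical value is $D(x,y)/2$, attained at the midpoint. By (12), the part of $\mathcal I$ coming from outside the cube is exponentially small. So for $x,y$ in a sufficiently small fixed ball,
$$\mathcal I=\lambda^{-n/2}e^{-\lambda D/2}\big(A+O(e^{-c\lambda})\big),$$
where $A$ is an amplitude that is real and symmetric at real points.

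Apply Lemma 20 with $b=1/A$ and with $\lambda/2$ in place of $\lambda$. It gives a fixed radius $r$ and a PD kernel $K_o$ on $B(o,r)$ such that $k_\lambda/\mathcal I=K_o+O(e^{-c\lambda})$ there. Extend $K_o$ by zero, so that it remains PD.

If $x$ or $y$ lies outside $B(o,r)$, then $w_o(x)w_o(y)\le e^{-(\lambda-1)r^2}e^{-d(x,o)^2}$. Thus for all $x,y\in M$,
$$w_o(x)w_o(y)\,\Big|\frac{k_\lambda(x,y)}{\mathcal I(x,y)}-K_o(x,y)\Big|\le Ce^{-c\lambda}e^{-d(x,o)^2}.$$
Let $\mu$ be finitely supported with $\|\mu\|\le1$. For each $o$, the quadratic form of the integrand in (13) at $\mu$ is at least
$$-Ce^{-c\lambda}\int e^{-d(x,o)^2}d|\mu|(x).$$
Integrating in $o$ and using (12) gives $Q_\lambda(\mu)\ge-Ce^{-c\lambda}$. ∎

## References

R. L. Bishop. Decomposition of cut loci. *Proc. Amer. Math. Soc.* 65, 133–136, 1977.

D. W. Catlin and J. P. D'Angelo. A stabilization theorem for Hermitian forms and applications to holomorphic mappings. *Math. Res. Lett.* 3, 149–166, 1996.

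J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 251–270, 1973.

N. Da Costa, C. Mostajeran, and J.-P. Ortega. The Gaussian kernel on the circle and spaces that admit isometric embeddings of the circle. arXiv:2302.10623, 2023.

N. Da Costa, C. Mostajeran, J.-P. Ortega, and S. Said. Geometric learning with positively decomposable kernels. arXiv:2310.13821, 2023.

N. Da Costa, C. Mostajeran, J.-P. Ortega, and S. Said. Invariant kernels on Riemannian symmetric spaces: a harmonic-analytic approach. *SIAM J. Math. Data Sci.* 7, 752–776, 2025.

P. L. Duren. *Univalent Functions*. Springer, 1983.

A. Feragen and S. Hauberg. Open problem: Kernel methods on manifolds and metric spaces. What is the probability of a positive definite geodesic exponential kernel? *COLT*, 2016.

A. Feragen, F. Lauze, and S. Hauberg. Geodesic exponential kernels: When curvature and linearity conflict. *CVPR*, 3032–3042, 2015.

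S. Helgason. *Groups and Geometric Analysis*. American Mathematical Society, 2000.

S. Jayasumana, R. Hartley, M. Salzmann, H. Li, and M. Harandi. Kernel methods on Riemannian manifolds with Gaussian RBF kernels. *IEEE Trans. Pattern Anal. Mach. Intell.* 37, 2464–2477, 2015.

L. Lempert and R. Szőke. Global solutions of the homogeneous complex Monge–Ampère equation and complex structures on the tangent bundle of Riemannian manifolds. *Math. Ann.* 290, 689–712, 1991.

S. Li. Gaussian kernels on non-simply-connected closed Riemannian manifolds are never positive definite. arXiv:2303.06558, 2023.

C. S. Ong, X. Mary, S. Canu, and A. J. Smola. Learning with non-positive kernels. *ICML*, 2004.

D. G. Quillen. On the representation of Hermitian forms as sums of squares. *Invent. Math.* 5, 237–242, 1968.

J. Sjöstrand. Singularités analytiques microlocales. *Astérisque* 95, 1982.
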